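# Collusive Pinning without Communication in the Iterated Public Goods Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In a large iterated public goods game with multiplication factor $r$, an alliance of zero-determinant (ZD) players needs a fraction $(r-1)/(r+1)$ of the group to pin the mean payoff of the rest. A coalition that chooses its moves jointly needs only $(r-1)/(2r)$. This paper asks whether the gap is the price of not communicating. We study coalitions of $k$ out of $N$ players who randomize independently and remember only their own last move and the last size of the pot. We find that: (i) one memory-one strategy, shared by all members, pins the outsiders' mean payoff to within $O(r^2k^{-1/4})$ of the best accuracy of any coalition, so the critical fraction for pinning with vanishing error is $(r-1)/(2r)$; (ii) at any fixed larger fraction, assigning two roles reduces the error to $O(e^{-cN^{1/3}})$, and in large groups a memory length independent of $N$ removes it; (iii) a minority using nondegenerate mixed memory-one strategies cannot pin exactly beyond the ZD bound, although a partly deterministic one can. The threshold for exact pinning by unrestricted memory-one strategies is left open.

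## I. Introduction

Repetition gives players a surprising amount of control over one another. Press and Dyson [1] showed that in the iterated Prisoner's Dilemma a player can impose a linear relationship on the two payoffs by a zero-determinant (ZD) strategy. In particular he can pin his opponent's payoff, as had been noticed in Ref. [2]. Pan, Hao, Rong and Zhou [3] carried this to the $N$-player iterated public goods game (IPGG), where a ZD player can pin the others' total payoff only if $r\le N/(N-2)$. They also noticed that the determinant has columns controlled by several players together, and argued in their Appendix B that these columns generally give no collusive control.

Coalitions have since been studied in two forms. Hilbe *et al.* [4,5] showed that $k$ players who independently use a common ZD strategy can pin the outsiders' mean payoff precisely when

$$r\le \frac{N}{N-k}\Big(1+\frac{k}{N-2}\Big),\tag{1}$$

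and that using different ZD strategies gains nothing. For large $N$, Ineq. (1) requires a fraction $(r-1)/(r+1)$ of the group, which approaches one as $r$ grows. A synchronized alliance [5], which chooses a joint move in each round, needs only $(r-1)/(2r)$, always a minority. Later work gave a general existence criterion for ZD strategies [6], and treated coalitions that observe individual moves [7] or condition on the outsiders' moves [8].

The strategies of Ref. [3] have no such information. A player sees how many others cooperated, but not who they were, so a small pot may be due either to the outsiders or to his own partners. Can such players, without exchanging messages, do better than Ineq. (1)?

We show that in large groups they can do asymptotically as well as any coalition. If the members move together, each can subtract their contribution from the pot and learn what the outsiders did. To keep moving together they need a common lottery, and a little noise of their own makes the last digits of the pot into one that the outsiders cannot bias. Using play itself as a lottery is an old idea [9–11], and our sharpest error bound uses the one-bit quantization of Güntürk [12,13]. What is new here is that one observation of the pot serves as both the lottery and the measurement of the outsiders, within a memory-one strategy.

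## II. Collusive ZD Strategies in Multi-Player Games

Consider a symmetric iterated game in which a player's stage payoff depends on his own move and on the number $T$ of cooperators. Write $1$ for cooperation and $0$ for defection. A coalition has $k$ members, with moves $x\in\{0,1\}^k$ and $X=|x|$ cooperators. There are $m=N-k\ge1$ outsiders, of whom $Y$ cooperate, so that $T=X+Y$.

We call the coalition *silent* if each member $i$ cooperates with a probability $p_i(s,T)$ determined by his last move $s$ and the last value of $T$, using his own independent randomness. In the notation of Ref. [3], $p_i(1,T)=p^i_{C,T-1}$ and $p_i(0,T)=p^i_{D,T}$. Strategies and first moves may be agreed beforehand. The outsiders are unrestricted: they may see all past moves, use unlimited memory and correlate with one another. Moves within a round are simultaneous.

For a stage quantity $f$, let $\langle f\rangle$ denote any limit point of $n^{-1}\sum_{t\le n}\mathbb E f_t$. We use the standard telescoping argument [14–16]. If $G_t$ is bounded and determined by the rounds before $t$, then

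$$\mathbb E[f_t+G_{t+1}-G_t\mid\text{past}]=0\ \text{ for all }t\quad\Longrightarrow\quad\langle f\rangle=0.\tag{2}$$

Every nonempty set $S$ of members controls one column of the Press–Dyson determinant [3,7], with entries $\prod_{i\in S}p_i(x_i,T)-\prod_{i\in S}x_i$. Regard a function $h$ on $\{0,1\}^k$ as a multilinear polynomial, and put

$$P_Th(x)=h\big(p_1(x_1,T),\dots,p_k(x_k,T)\big).$$

This is the expectation of $h$ in the next round. The linear combinations of the $2^k-1$ columns are exactly the functions $h-P_Th$.

Let $f(x,T)$ be a linear combination of a constant, the members' payoffs and the outsiders' total payoff. We call the coalition's profile *collusive ZD* for $f$ if, for some $h$,

$$h(x)-P_Th(x)=f(x,T)\qquad\text{whenever } |x|\le T\le |x|+m.\tag{3}$$

Such a profile enforces $\langle f\rangle=0$, by Eq. (2) with $G_{t+1}=P_{T_t}h(x_t)$.

For $1\le T\le N-1$, put $\lambda_i(T)=p_i(1,T)-p_i(0,T)$. Suppose that $m\ge2$ and that all $|\lambda_i(T)|<1$. Let $D_i$ be the difference between the values at $x_i=1$ and $x_i=0$, taken at fixed $T$. Since $Y=T-|x|$, the function $f$ is affine in $x$ at fixed $T$, so $D_iD_jf=0$ for $i\neq j$.

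Fix the moves of the members other than $i$ and $j$, and let $T$ be their sum plus two. All four choices of $(x_i,x_j)$ are then allowed in Eq. (3), which gives

$$D_iD_jh(x)=\lambda_i(T)\lambda_j(T)\,P_T(D_iD_jh)(x).$$

Choose $x$ to maximize $|D_iD_jh|$. Since $P_T$ is an average and $|\lambda_i\lambda_j|<1$, the maximum is zero. Hence $h$ is affine.

Call a profile *nondegenerate* if all its probabilities lie in $(0,1)$ and there is a $T_0$ with $k\le T_0\le m$ at which every $\lambda_i(T_0)\ne0$. When $k\le N/2$, such profiles form an open dense set. Appendix A shows that a nondegenerate profile can enforce $\langle f\rangle=0$ only through Eq. (3). In summary, the observation on pairs in Ref. [3] extends as follows.

**Result 1.** *Let $m\ge2$. If a silent coalition with all $|\lambda_i(T)|<1$ is collusive ZD for $f$, then every column controlled by two or more members has coefficient zero. A nondegenerate profile that enforces $\langle f\rangle=0$ against all outsiders is collusive ZD for $f$.*

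## III. Iterated Public Goods Games

Each player has one token, and the pot is multiplied by $r\in(1,N)$ and shared equally. The outsiders' mean stage payoff is

$$\Pi=1+\frac{rT}{N}-\frac Ym=1+\frac rN(X+bY),\qquad b=1-u,\quad u=\frac{N}{rm}.\tag{4}$$

A coalition *pins within $\delta$* at the level $\ell$ if $|\langle\Pi\rangle-\ell|\le\delta$ for every strategy of the outsiders. It pins *exactly* if $\delta=0$. We write $\ell=1+ra/N$, so that $\Pi-\ell=rf/N$ with

$$f=X+bY-a=uX+bT-a.\tag{5}$$

Let $\kappa=k/N$. Outsiders who always defect earn at most $1+r\kappa$, and outsiders who always cooperate earn at least $r(1-\kappa)$. Hence no coalition, whatever its information and means of communication, can pin within less than

$$\delta^*=\tfrac12\max\{0,\ r(1-2\kappa)-1\}.\tag{6}$$

We have $\delta^*=0$ exactly when $\kappa\ge(r-1)/(2r)$, or equivalently $k\ge bm$. A level that is pinned exactly must lie in $[r(1-\kappa),\,1+r\kappa]$, which corresponds to $bm\le a\le k$.

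If $b\le0$, then $|b|N<uk$, and the common strategy $p=\frac12+b(\frac N2-T)/(uk)$ pins exactly, by Eq. (3) with $h=u|x|$. This case falls under Ineq. (1). **In the rest of this section we assume $b>0$.** Then $m\ge2$ and $1/r<u<1$.

Members who could observe $Y$ would simply cooperate with probability $(a-bY)/k$. The difficulty for a silent coalition is that it observes only $X+Y$.

### A. ZD Pinning Strategies

Suppose that Eq. (3) holds for the function in Eq. (5), with all $|\lambda_i(T)|<1$. By Result 1, $h=\text{const}+\sum_iw_ix_i$.

For each $i$ and each $1\le T\le N-1$, there are two allowed outcomes with pot $T$ whose vectors $x$ differ only in $x_i$. Subtracting their equations gives $w_i(1-\lambda_i(T))=u$, so $w_i>0$. Equation (3) then reduces to

$$\sum_iw_i\,p_i(0,T)=a-bT,\qquad 1\le T\le N-1.$$

Since $0\le p_i(0,T)\le1-\lambda_i(T)$, the left side lies in $[0,uk]$. Comparing $T=1$ with $T=N-1$ gives $b(N-2)\le uk$. As $b/u=rm/N-1$, this is Ineq. (1).

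**Result 2.** *Exact pinning requires Ineq. (1) for every collusive ZD profile with all $|\lambda_i(T)|<1$, and for every nondegenerate profile. The members need not use the same strategy, or be ZD players individually.*

### B. Self-Synchronizing Strategies

We now allow an error that vanishes in large groups.

***Case 1. All members use the same strategy.*** Let $k\ge16$, $Q=\lfloor k^{1/4}\rfloor$ and $\varepsilon=1/Q$. Put $\beta=\min\{b,k/m\}$ and choose $a\in[\beta m,k]$.

For real $y$, let $\rho(y)$ be $(a-\beta y)/k$ truncated to $[0,1]$. This function is nonincreasing and $(\beta/k)$-Lipschitz, and no truncation occurs for $0\le y\le m$. With $\theta(T)=(T\bmod Q)/Q$, every member uses

$$p(s,T)=\varepsilon+(1-2\varepsilon)F(s,T),\qquad F(s,T)=\mathbf 1\{\theta(T)<\rho(T-ks)\}.\tag{7}$$

Thus a member supposes that his partners moved as he did, and estimates $Y$ by $T-ks$. He uses $\theta(T)$ as a lottery, and reverses the resulting move with probability $\varepsilon$.

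We first show that these reversals make the lottery nearly fair. Let $T$ be an integer constant plus a sum of $k-1$ or $k$ independent Bernoulli variables, each with parameter $\varepsilon$ or $1-\varepsilon$. We claim that

$$|\mathbb EF(s,T)-\mathbb E\rho(T-ks)|\le3\varepsilon,\qquad s=0,1.\tag{8}$$

For $0<l<Q$,

$$|1-\varepsilon+\varepsilon e^{2\pi \mathrm il/Q}|^2=1-4\varepsilon(1-\varepsilon)\sin^2(\pi l/Q)\le1-8\varepsilon^3 .$$

Since $k-1\ge Q^4/2$, every nontrivial Fourier coefficient of $T\bmod Q$ has modulus at most $e^{-2Q}$. So the probability of any set of residues is within $Qe^{-2Q}$ of its uniform value.

Next put $\rho_0=\rho(\mathbb ET-ks)$. The variance of $T$ is at most $k\varepsilon$, so

$$\mathbb E\big(\rho(T-ks)-\rho_0\big)^2\le\varepsilon/k\le\varepsilon^5.$$

Outside an event of probability at most $\varepsilon^3$, therefore, $F(s,T)$ lies between $\mathbf 1\{\theta<\rho_0-\varepsilon\}$ and $\mathbf 1\{\theta<\rho_0+\varepsilon\}$. For a uniform residue, both indicators have mean within $2\varepsilon$ of $\rho_0$. The left side of Ineq. (8) is thus at most $2\varepsilon+Qe^{-2Q}+\varepsilon^3+\varepsilon^{5/2}\le3\varepsilon$, as claimed.

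In every round $t\ge2$, Ineq. (8) applies to $T_t$ conditionally on the past and on $Y_t$. It still applies if we also condition on the move of one member.

Define a reference sequence by $s_1=0$ and $s_{t+1}=F(s_t,T_t)$. Let $\mu_t$ be the probability that the move of a given member in round $t$ differs from $s_t$. He can differ in round $t+1$ in only two ways:

- he makes a reversal;
- he differed in round $t$, and $F(0,T_t)\ne F(1,T_t)$.

We have $F(1,T)\ge F(0,T)$ and $\rho(T-k)-\rho(T)\le\beta$. By Ineq. (8), the event $F(0,T_t)\ne F(1,T_t)$ has probability at most $\beta+6\varepsilon$, given the past and his move. Therefore

$$\mu_{t+1}\le\varepsilon+(\beta+6\varepsilon)\mu_t\le7\varepsilon+\beta\mu_t.$$

Since $1-\beta\ge u$, it follows that

$$\limsup_t\mathbb E|X_t-ks_t|\le7\varepsilon k/u.\tag{9}$$

So the members fall into step, whatever their first moves and whatever the outsiders do.

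By Ineq. (8) again, $k\,\mathbb Es_{t+1}$ is within $3\varepsilon k$ of $k\,\mathbb E\rho(Y_t+X_t-ks_t)$. This in turn is within $\mathbb E|X_t-ks_t|$ of $k\,\mathbb E\rho(Y_t)=a-\beta\,\mathbb EY_t$. Using Ineq. (9) at times $t$ and $t+1$ and averaging, we get

$$|\langle X+\beta Y\rangle-a|\le17\varepsilon k/u.$$

In Eq. (4), this contributes an error of at most $17\varepsilon r^2km/N^2\le9r^2k^{-1/4}$. The remaining term $(r/N)(b-\beta)Y$ lies in $[0,2\delta^*]$. In summary:

**Result 3.** *For $k\ge16$, a silent coalition whose members all use the strategy (7) pins within $\delta^*+9r^2k^{-1/4}$, from any first moves. If $\delta^*=0$, the level may be chosen anywhere in $[r(1-\kappa),1+r\kappa]$. Consequently, for fixed $r$ and $N\to\infty$ with $k/N$ convergent, silent coalitions can pin with vanishing error if and only if $\lim k/N\ge(r-1)/(2r)$.*

***Case 2. Some members supply the noise.*** The error becomes much smaller if the noise comes from designated members. Fix $\gamma>0$ and suppose that

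$$bm+\gamma N\le a\le k-\gamma N.\tag{10}$$

Let $d=\lfloor\gamma N/2\rfloor$ members cooperate with probability $1/2$ in every round. Their contribution $Z$ is binomial with parameters $(d,1/2)$. The other $j=k-d$ members form a block. For $0\le n\le m+d$, define

$$\rho(n)=\frac{a-ud/2-bn}{j}.$$

The numerator is at least $a-d-bm\ge\gamma N/2$ and at most $a\le j-\gamma N/2$. Hence $\rho(n)\in[\gamma/2,1-\gamma/2]$. Appendix B then gives a sequence $q(n)\in\{0,1\}$ such that

$$|\mathbb E\,q(y+Z)-\mathbb E\,\rho(y+Z)|\le\epsilon_N=Ce^{-cN^{1/3}},\qquad y=0,\dots,m,\tag{11}$$

where $C,c>0$ depend only on $\gamma$.

The block members start with defection and use

$$p(s,T)=q(T-js),$$

with $q=0$ outside its range. They apply the same deterministic rule to the same data, so they always agree. Therefore $T-js=Y+Z$ in every round.

Given the past and $Y_t$, the variable $Z_t$ is still binomial. By Ineq. (11), the conditional mean of $X_{t+1}$ is within $j\epsilon_N$ of

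$$j\,\mathbb E\rho(Y_t+Z)+d/2=a-bY_t.$$

Averaging over time gives $|\langle f\rangle|\le j\epsilon_N$.

**Result 4.** *Under Ineq. (10), a silent coalition pins at the level $1+ra/N$ within $rCe^{-cN^{1/3}}$, where $C,c>0$ depend only on $\gamma$. Such an $a$ exists whenever $\kappa\ge(r-1)/(2r)+\gamma$.*

### C. Exact Pinning beyond the ZD Bound

***Case 1. Memory one.*** If one member tosses a fair coin, the parity of the pot is exactly fair. This single shared bit is enough to pass Ineq. (1) with no error.

Let $k\ge5$ and $j=\lfloor(k-1)/4\rfloor$. Divide the coalition into one coin tosser, two blocks $B_0$ and $B_1$ of $j$ members each, and $n=k-1-2j\ge2j$ adjusters. Assume that

$$\frac bu(N-2j)\le k-1.\tag{12}$$

Since $N-2j>(k-1)/2$, this implies $b/u<2$. Define

$$\Phi(T)=\frac{k-1}2+\frac bu\Big(\frac N2-T\Big),\qquad
\chi(T)=\begin{cases}1,&T<j,\\0,&j\le T\le N-j,\\-1,&T>N-j.\end{cases}$$

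We check that $\Phi-2j\chi$ always lies in $[0,k-1]$. When $\chi=0$, this is Ineq. (12). When $\chi=1$, we have $2j\le(k-1)/2\le\Phi\le k-1+2j$. The case $\chi=-1$ is symmetric.

The intervals $[0,n]$ and $[2j,2j+n]$ cover $[0,k-1]$. We can therefore choose $v(T)\in\{0,1\}$ and $z(T)\in[0,1]$ with

$$\Phi(T)=2j\chi(T)+2jv(T)+nz(T).\tag{13}$$

The coin tosser always cooperates with probability $1/2$. The other members start with defection and respond to a pot $T$ as follows.

- The members of $B_{T\bmod2}$ cooperate if $\chi(T)=1$, defect if $\chi(T)=-1$, and otherwise repeat their own last move.
- The members of the other block play $v(T)$.
- Each adjuster cooperates with probability $z(T)$.

These are silent strategies, and each block stays unanimous. Let $s^{(0)}$ and $s^{(1)}$ be the moves of the blocks in round $t$. A pot below $j$ shows that both blocks defected, and a pot above $N-j$ shows that both cooperated. In every case, then, the next move of $B_{T\bmod2}$ equals $s^{(T\bmod2)}+\chi(T)$.

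Put $S_t=j(s^{(0)}+s^{(1)})$, and let $\zeta_t$ be the expected number of cooperating adjusters given the past. Both are determined before round $t$. Take $G_t=u(2S_t+\zeta_t)$. By Eq. (13),

$$G_{t+1}=u\big(2js^{(T_t\bmod2)}+\Phi(T_t)\big).$$

The parity of $T_t$ is uniform given the past. Taking conditional expectations gives

$$\mathbb EG_{t+1}=uS_t+\frac{u(k-1)+bN}2-b\,\mathbb ET_t,\qquad
\mathbb Ef_t=u\Big(S_t+\zeta_t+\frac12\Big)+b\,\mathbb ET_t-a.$$

Their sum equals $G_t$ when $a=(uk+bN)/2$, which is the level $\ell=(r+1)/2$. Thus Eq. (2) applies. Rewriting Ineq. (12), we obtain:

**Result 5.** *For $k\ge5$, a silent coalition pins the outsiders' mean payoff exactly at $(r+1)/2$ whenever*

$$r\le\frac N{N-k}\Big(1+\frac{k-1}{N-2\lfloor(k-1)/4\rfloor}\Big).\tag{14}$$

This bound exceeds that of Ineq. (1) exactly when $2k(j-1)>N-2$, and hence at every fixed fraction $\kappa$ once $N$ is large. Already for $N=18$ and $k=9$, it allows $r=22/7$, while Ineq. (1) stops at $25/8$. Result 2 does not apply, because a member who repeats his move has $\lambda_i(T)=1$.

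***Case 2. Longer memory.*** Now let the members remember the last $L$ pots. They still randomize independently and see no individual moves. Keep $a=(uk+bN)/2=(k+bm)/2$, set $T_t=N/2$ for $t\le0$, and define

$$\xi_{t+1}=\frac1{1-b^L}\sum_{l=0}^{L-1}b^l\,(a-bT_{t-l}).\tag{15}$$

In round $t$, member $i$ cooperates with probability $\xi_t-i+1$, truncated to $[0,1]$. Provided $\xi_t\in[0,k]$, the conditional mean of $X_t$ is $\xi_t$, and $|X_t-\xi_t|\le1$.

Equation (15) gives $\xi_1=k/2$ and

$$\xi_{t+1}=a-bY_t+b(\xi_t-X_t)+\frac{b^{L+1}}{1-b^L}(T_{t-L}-T_t).$$

So $\xi_{t+1}$ is within $\Delta=b+Nb^{L+1}/(1-b^L)$ of $a-bY_t$. If $k-bm\ge2\Delta$, induction keeps every $\xi_t$ in $[0,k]$. The weights in Eq. (15) sum to $1/u$, so $\langle uX+bT\rangle=a$, which is exact pinning.

Finally, $k-bm=2k-N(r-1)/r$ and $b<1-1/r$. If $L\ge r\ln(rN+1)$, then $b^L\le1/(rN+1)$, and so $\Delta\le b+1/r<1$.

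**Result 6.** *Members who remember the last $L$ pots can pin exactly whenever $k\ge N(r-1)/(2r)+\Delta$. For fixed $r$ and fixed $\kappa>(r-1)/(2r)$, one value of $L$ serves for all large $N$. With $L\ge r\ln(rN+1)$, it suffices that $k\ge N(r-1)/(2r)+1$, which is at most one member more than any coalition needs.*

## IV. Conclusion and Discussions

The table lists the fractions of a large group that can pin the rest.

| Coalition and goal | Fraction | At $r=3$ |
|---|---|---|
| ZD alliance, exact [4] | $(r-1)/(r+1)$, sharp | $1/2$ |
| Silent, exact (Result 5) | any $\kappa$ with $r<\frac{2+\kappa}{(2-\kappa)(1-\kappa)}$ suffices | $0.465$ |
| Silent, vanishing error (Results 3 and 4) | $(r-1)/(2r)$, sharp | $1/3$ |
| Bounded memory of pots, exact (Result 6) | $(r-1)/(2r)$, sharp as an infimum | $1/3$ |

Pan *et al.* [3] suggested that a larger group or a larger multiplication factor protects against payoff control. This is true against a single ZD player, and a large $r$ also protects against ZD alliances. It fails against self-synchronizing coalitions. For every $r$, a minority of a sufficiently large group can fix the mean payoff of the majority as accurately as it wishes, even if contributions are anonymous and messages are forbidden during play.

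We have not determined the threshold for exact pinning by arbitrary silent memory-one coalitions. It lies between the bounds given by Eq. (6) and Ineq. (14). The constants in Results 3 and 4 are crude, so these results say little about small groups. All our constructions also assume that the members read the same pot without error, and it is natural to ask how much private noise in that reading would bring the threshold back to Ineq. (1).

## Appendix A: A nondegenerate profile must be ZD

Suppose that a nondegenerate profile enforces $\langle f\rangle=0$ against all outsiders. Against permanent defection, $x_t$ is a Markov chain with a positive transition matrix, and $f$ has stationary mean zero. Hence there is an $h$ with $h(x)-P_{|x|}h(x)=f(x,|x|)$. Define

$$H_y(x)=f(x,|x|+y)+P_{|x|+y}h(x),\qquad 0\le y\le m.$$

Then $H_0=h$, and Eq. (3) is the statement that $H_y=h$ for every $y$.

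For an outcome $\omega=(x,y)$, put $g(\omega,y')=P_{|x|+y}(H_{y'}-h)(x)$, so that $g(\omega,0)=0$. With $G_{t+1}=P_{T_t}h(x_t)$ and deterministic outsiders, we have for $t\ge2$

$$\mathbb E[f_t+G_{t+1}-G_t\mid\text{past}]=g(\omega_{t-1},Y_t).$$

The long-run mean of the right side must therefore vanish.

First take $\omega=(x,0)$. Let the outsiders supply $y'$ cooperators after $\omega$, and none otherwise. The members' probabilities lie in $(0,1)$, so $\omega$ occurs with positive frequency. Hence $g(\omega,y')=0$.

Next take $\omega=(x,y)$ with $y>0$. Let the outsiders supply $y'$ cooperators after $\omega$, $y$ cooperators after every outcome with $Y=0$, and none otherwise. Again $\omega$ has positive frequency, and all other terms vanish by the previous step. So $g\equiv0$.

Since $k\le T_0\le m$, every $x$ is compatible with the pot $T_0$. Thus $P_{T_0}(H_{y'}-h)=0$ on all of $\{0,1\}^k$. The operator $P_{T_0}$ is a tensor product of $2\times2$ matrices with determinants $\lambda_i(T_0)\neq0$, so it is invertible. Therefore $H_{y'}=h$.

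## Appendix B: Rounding probabilities to moves

Let $0<\eta<1/2$ and $\rho(n)\in[\eta,1-\eta]$ for $0\le n\le m+d$. We construct the sequence $q$ of Ineq. (11). The recursion and its filter are due to Güntürk [12], and binomial averages of such sequences appear in Ref. [13]. We include the estimate for completeness.

Choose an integer $\sigma\ge1$ with $e^{5/\sigma}\le1+2\eta$. For an integer $R\ge1$ and $0\le l<R$, put

$$n_l=1+\sigma l^2,\qquad w_l=\prod_{i\ne l}\frac{n_i}{n_i-n_l}.$$

By Lagrange interpolation at zero, $\sum_lw_l=1$ and $\sum_lw_ln_l^{\nu}=0$ for $0<\nu<R$. Moreover $w_0\le e^{\pi^2/(6\sigma)}$. For $l\ge1$, writing $M=R-1$,

$$|w_l|\le\frac{w_0}{\sigma l^2}\prod_{\substack{1\le i\le M\\ i\ne l}}\frac{i^2}{|i^2-l^2|}
=\frac{w_0}{\sigma l^2}\cdot\frac{2\,(M!)^2}{(M-l)!\,(M+l)!}\le\frac{2w_0}{\sigma l^2}.$$

Hence $\sum_l|w_l|\le e^{\pi^2/(2\sigma)}\le1+2\eta$.

Set $v(n)=0$ for $n<0$, and define recursively

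$$A(n)=\rho(n)+\sum_lw_l\,v(n-n_l),\qquad q(n)=\mathbf 1\{A(n)\ge\tfrac12\},\qquad v(n)=A(n)-q(n).$$

If the earlier values satisfy $|v|\le1/2$, then $A(n)\in[-1/2,3/2]$, and so $|v(n)|\le1/2$ as well.

Now $\rho(n)-q(n)=v(n)-\sum_lw_lv(n-n_l)$, and $d-Z$ has the same law as $Z$. Therefore

$$\mathbb E(\rho-q)(y+Z)=\sum_nK_n\,v(y+d-n),$$

where

$$K(z)=\sum_nK_nz^n=\Big(1-\sum_lw_lz^{n_l}\Big)\Big(\frac{1+z}2\Big)^d.$$

Let $z=e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$. By Taylor's formula and the interpolation identities, the first factor has modulus at most

$$2(\sigma R^2|\varphi|)^R/R!\le2(e\sigma R|\varphi|)^R.$$

The second factor has modulus at most $e^{-d\varphi^2/8}$. Maximizing the product over $\varphi$ bounds $K$ on the unit circle, and hence bounds each coefficient:

$$|K_n|\le2\,(4e\sigma^2R^3/d)^{R/2}.$$

Take $R=\lfloor(d/(4e^3\sigma^2))^{1/3}\rfloor$, so that $|K_n|\le2e^{-R}$. The polynomial $K$ has at most $d+\sigma R^2+1$ coefficients, and so

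$$|\mathbb E(\rho-q)(y+Z)|\le(d+\sigma R^2+1)\,e^{-R}.$$

If $d$ is so small that $R=0$, this holds for any binary $q$. Taking $\eta=\gamma/2$ and $d=\lfloor\gamma N/2\rfloor$ gives Ineq. (11).

## References

[1] W. H. Press and F. J. Dyson, Proc. Natl. Acad. Sci. USA **109**, 10409 (2012).

[2] M. C. Boerlijst, M. A. Nowak and K. Sigmund, Am. Math. Monthly **104**, 303 (1997).

[3] L. Pan, D. Hao, Z. Rong and T. Zhou, *Zero-determinant strategies in the iterated public goods game*, arXiv:1402.3542 (2014).

[4] C. Hilbe, A. Traulsen, B. Wu and M. A. Nowak, *Zero-determinant alliances in multiplayer social dilemmas*, arXiv:1404.2886 (2014). Ineq. (1) above is their Eq. [9], rearranged.

[5] C. Hilbe, B. Wu, A. Traulsen and M. A. Nowak, Proc. Natl. Acad. Sci. USA **111**, 16425 (2014).

[6] M. Ueda, J. Phys. Soc. Jpn. **91**, 084801 (2022).

[7] R. Tan, Q. Su, B. Wu and L. Wang, *Payoff control in repeated games*, arXiv:2108.12644 (2021).

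[8] N. Dimou and A. McAvoy, *Expectation-enforcing strategies for repeated games*, arXiv:2511.19828 (2025).

[9] R. J. Aumann and M. Maschler, with R. E. Stearns, *Repeated Games with Incomplete Information* (MIT Press, 1995).

[10] E. Lehrer, Int. J. Game Theory **19**, 431 (1991).

[11] O. Gossner and T. Tomala, Math. Oper. Res. **32**, 413 (2007).

[12] C. S. Güntürk, Commun. Pure Appl. Math. **56**, 1608 (2003).

[13] C. S. Güntürk and W. Li, *Approximation with one-bit polynomials in Bernstein form*, arXiv:2112.09183 (2021).

[14] E. Akin, arXiv:1211.0969 (2012).

[15] A. McAvoy and C. Hauert, Proc. Natl. Acad. Sci. USA **113**, 3573 (2016).

[16] M. Ueda, *Performance of zero-determinant strategies in repeated games without discounting*, arXiv:2610.02645 (2026).
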